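# SQUARE-ROOT BOUNDS ON THE ORDER OF LOSSLESS LOW-DIMENSIONAL SDP RELAXATIONS FOR NONCONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns quadratic programs with $n$ variables, $m$ convex quadratic constraints and an objective with $r\ge1$ negative eigenvalues. Zhou and Deng relax them with one semidefinite constraint of order $r+1$, at the price of a weaker bound. We ask how large the semidefinite part must be to keep the classical semidefinite programming (SDP) bound for all strictly feasible choices of linear terms and right-hand sides, when second-order cone constraints are free. We show that one constraint of order at most $\sqrt{2(r+1)(m+2)n}+r+m+3$ always suffices. For $n,m\ge2$ and generic quadratic data, total order $\Omega(\min\{n,\sqrt{mn}\})$ is necessary, which settles the generic growth rate for each fixed $r$. We also give an exact formula for the least order of a universal relaxation, in which an arbitrary concave part of rank at most $r$ enters through objective coefficients only. For generic data this order is $\Theta(\min\{n,\sqrt{rmn}\})$, and it is asymptotic to $\sqrt{2(r+1)(m+1)n}$ when $m$ is odd and $rm=o(n)$.

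## 1. Introduction

This paper is about the problem

$$
\begin{aligned}
\min\quad & f(x)=x^TPx+p^Tx,\\
\text{s.t.}\quad & x^TQ_ix+q_i^Tx\le c_i,\quad i=1,\dots,m,
\end{aligned}\tag{QCQP}
$$

where $x\in\mathbb R^n$, $m\ge1$, each $Q_i$ is positive semidefinite, and the symmetric matrix $P$ has $r\ge1$ negative eigenvalues. The problem is NP-hard already for $r=1$ [17]. Its classical SDP relaxation has a semidefinite constraint of order $n+1$, and several smaller relaxations have been designed. Kim and Kojima [13] used only second-order cone programming (SOCP) constraints. Burer et al. [7] mixed these with small semidefinite blocks. Zhou and Deng [22] kept a single block, of order $r+1$, and built a spatial branch-and-bound method on it.

All of these give weaker bounds in general. Smaller formulations without loss are known for special data: simultaneously diagonalizable forms [3, 21], a polyhedral set of convex Lagrange multipliers [21], and certain block structures ([2] and [22, Theorem 2.4]). As for lower bounds, Fawzi [8] and Averkov [1] bounded the order of the largest block needed to represent certain cones. Li and Shu [14] recently proved that the Euclidean ball has semidefinite extension complexity $\lceil2\sqrt{n-1}\rceil$. Their bound depends only on the dimension of the set of extreme points, and it does not apply when SOCP constraints are free.

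The relaxation of Zhou and Deng suggests the following question. *How far must its single semidefinite constraint be enlarged before nothing is lost against the classical SDP bound?* For one instance the question is empty, since optimal multipliers give a convex quadratic relaxation with the same value. But the construction in [22] uses only $P,Q_1,\dots,Q_m$. We therefore ask for one relaxation, built from these matrices in any way, that attains the classical bound for all strictly feasible linear data $(p,q_i,c_i)$. We call it *lossless*, and we measure it by the total order of its blocks of order at least three. We have not found this quantity studied before. The results are as follows.

1. For all data, one block of order at most $\sqrt{2(r+1)(m+2)n}+r+m+3$ is enough (Theorem 2.5).
2. For $n,m\ge2$ and generic data, order $\Omega(\min\{n,\sqrt{mn}\})$ is necessary. This matches the upper bound for each fixed $r$. If also $m\ge n-1$, the least order is exactly $n+1$ (Theorem 3.7).
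3. Our relaxation is *universal*: its constraints depend only on $r$ and the convex data, and it serves every concave part of rank at most $r$. For lossless universal relaxations we express the least order exactly by a matrix factorization (Theorem 3.4). For generic data it is $\Theta(\min\{n,\sqrt{rmn}\})$. If also $rm=o(n)$, and $m$ is odd or tends to infinity, it is $(1+o(1))\sqrt{2(r+1)(m+1)n}$ (Corollary 3.5).

We do not determine whether a relaxation tailored to one $P$ can save the factor of order $\sqrt r$ between items 1 and 2.

Several ingredients come from earlier work. Folding a vector into a matrix underlies quadratic matrix programming [2] and the small lift of the ball [14, 19]. Eliminating a large matrix variable by a Schur complement against a small block is familiar from structural design [4]. A bilinear form of the concave part is used by Luo et al. [16], and Wang and Jiang [20] diagonalize forms by adding dimensions. The lower bounds start from cone factorizations [11] and semialgebraic sections [18], and they count parameters in the spirit of [9]. Bluhm et al. [5] use an irreducible determinant to obstruct a different kind of compression.

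Section 2 constructs the relaxation and compares it with the classical one. Section 3 proves the lower bounds. Section 4 applies the results to the two problem classes tested in [22], and Section 5 concludes.

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $A\bullet B=\operatorname{trace}(A^TB)$, and $H[x]=x^THx$. Throughout, $1\le r\le n$. A statement holds for *generic* tuples in $(\mathbb S^n)^{m+1}$ if its exceptions lie in the zero set of a nonzero polynomial that depends only on $n$ and $m$.

## 2. A lossless low-dimensional SDP relaxation and comparisons

The benchmark is

$$
v_{\rm SDP}=\inf\{P\bullet X+p^Tx:\ Q_i\bullet X+q_i^Tx\le c_i\ (1\le i\le m),\ X\succeq xx^T\}.\tag{SDP}
$$

If $f$ has a constant term, it is added to $v_{\rm SDP}$. The *linearization* of a quadratic function at $(x,X)$ is obtained by replacing $xx^T$ with $X$. If $X-xx^T=\sum_{j=1}^ku_ju_j^T$, then $(x,X)$ is the average of the pairs $(\xi,\xi\xi^T)$ with $\xi=x\pm\sqrt k\,u_j$. This gives the following standard fact.

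**(F)** If $X\succeq xx^T$, then $(x,X)$ is a convex combination of pairs $(\xi,\xi\xi^T)$. Hence every nonnegative quadratic function has a nonnegative linearization at $(x,X)$.

A *conic system* is a finite list of constraints $L_j(z)\succeq0$, where $L_j$ is an affine map into $\mathbb S^{d_j}$. Its *order* is the sum of those $d_j$ that are at least $3$. Linear, convex quadratic and SOCP constraints can be written with $d_j\le2$ and auxiliary variables [4], so they cost nothing. Linear data $(p,q_i,c_i)$ are *admissible* if some $x$ satisfies all constraints of (QCQP) strictly.

**Definition 2.1.** A *relaxation* for $(P,Q_1,\dots,Q_m)$ is a set $\mathcal R$ of points $(x,t_0,\dots,t_m)$, given as a projection of the solution set of a conic system, that contains
$$g(x)=(x,P[x],Q_1[x],\dots,Q_m[x])\quad\text{for all }x.$$
It is *lossless* if, for all admissible linear data,
$$\inf\{t_0+p^Tx:\ (x,t)\in\mathcal R,\ t_i+q_i^Tx\le c_i\ (1\le i\le m)\}=v_{\rm SDP}.$$
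The least order of a lossless relaxation is denoted by $d_{\rm fix}$.

Thus (SDP) gives a lossless relaxation of order at most $n+1$. The construction in [22] gives a relaxation of order at most $r+1$, usually not lossless.

The spectral decomposition gives $P=Q_0-AA^T$ with $Q_0\succeq0$ and $A\in\mathbb R^{n\times r}$. To treat all concave parts at once, fix $Q_0$ and consider the objectives

$$
f(x)=\min_{w\in\mathbb R^r}F(x,w),\qquad F(x,w)=Q_0[x]+p^Tx+S[w]-2x^TAw+s^Tw,\tag{1}
$$

where $A\in\mathbb R^{n\times r}$, $s\in\mathbb R^r$ and $S\succ0$ are arbitrary. The function $f$ is quadratic with matrix $Q_0-AS^{-1}A^T$. The choice $S=I$, $s=0$ gives back (QCQP).

**Definition 2.2.** A *universal relaxation* for $(Q_0,\dots,Q_m;r)$ is a set $\mathcal R$ of points $(x,w,t_0,\dots,t_m,Z,W)$, with $Z\in\mathbb R^{n\times r}$ and $W\in\mathbb S^r$, given as a projection of the solution set of a conic system, that contains
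$$g(x,w)=(x,w,Q_0[x],\dots,Q_m[x],xw^T,ww^T)\quad\text{for all }(x,w).$$
It is *lossless* if, for all objectives (1) and all admissible linear data, the infimum of
$$t_0+p^Tx+S\bullet W-2A\bullet Z+s^Tw\tag{2}$$
over $\mathcal R$, subject to $t_i+q_i^Tx\le c_i$ for $1\le i\le m$, equals the value $v_{\rm SDP}$ for $f$. The least order of a lossless universal relaxation is denoted by $d_{\rm uni}$.

In both definitions, (F) and the convexity of $\mathcal R$ show that the infimum is at most $v_{\rm SDP}$. In the second, one pairs each $\xi$ with its minimizing $w$. So only the reverse inequality ever needs proof.

A lossless universal relaxation yields a lossless relaxation for $P=Q_0-AA^T$. Indeed, take $t_0+\operatorname{trace}W-2A\bullet Z$ as the new $t_0$; at $g(x,A^Tx)$ it equals $P[x]$. Hence $d_{\rm fix}\le d_{\rm uni}$.

For integers $a,b\ge1$, an *$(a,b)$-factorization* of $Q_0,\dots,Q_m$ consists of matrices $V_1,\dots,V_b\in\mathbb R^{a\times n}$ and positive semidefinite $D_0,\dots,D_m\in\mathbb S^a$ with

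$$
Q_i=\sum_{h=1}^bV_h^TD_iV_h,\qquad i=0,\dots,m.\tag{3}
$$

A single positive definite matrix needs $ab\ge n$. The next lemma shows that a second matrix costs only one more row. This is the source of the sharp constant in Corollary 3.5.

**Lemma 2.3.** *For every $b\ge1$, any two positive semidefinite matrices $G_1,G_2\in\mathbb S^n$ have a $(\lceil n/b\rceil+1,\,b)$-factorization.*

*Proof.* Put $k=\lceil n/b\rceil$. Two positive semidefinite matrices are simultaneously diagonalizable by congruence. After scaling, sorting and padding with zero vectors, we can therefore write
$$G_1=\sum_{j=1}^{kb}\theta_j\ell_j\ell_j^T,\qquad G_2=\sum_{j=1}^{kb}(1-\theta_j)\ell_j\ell_j^T,\qquad 0\le\theta_1\le\dots\le\theta_{kb}\le1.$$
Let
$$D=\operatorname{diag}(\theta_1,\theta_{b+1},\dots,\theta_{(k-1)b+1},1),\qquad \Theta_h=\operatorname{diag}(\theta_h,\theta_{b+h},\dots,\theta_{(k-1)b+h})$$
for $h=1,\dots,b$. The $j$-th diagonal entry of $\Theta_h$ lies between the $j$-th and $(j+1)$-st diagonal entries of $D$. By the converse of Cauchy's interlacing theorem [12, Section 4.3], $\Theta_h$ is then a principal submatrix of a real symmetric matrix with the spectrum of $D$. So there is $U_h\in\mathbb R^{(k+1)\times k}$ with $U_h^TU_h=I$ and $U_h^TDU_h=\Theta_h$.

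Set $V_h=U_h[\ell_h,\ell_{b+h},\dots,\ell_{(k-1)b+h}]^T$. Then $\sum_hV_h^TDV_h=G_1$ and $\sum_hV_h^T(I-D)V_h=G_2$, and $0\preceq D\preceq I$. $\square$

Given (3), introduce a variable $T\in\mathbb S^a$ and put
$$\widehat W=\begin{bmatrix}1&w^T\\w&W\end{bmatrix},\qquad \widehat Z=[\,x\ \ Z\,].$$
The proposed relaxation is

$$
t_i=D_i\bullet T\quad(0\le i\le m),\qquad
\begin{bmatrix}
\widehat W&&&(V_1\widehat Z)^T\\
&\ddots&&\vdots\\
&&\widehat W&(V_b\widehat Z)^T\\
V_1\widehat Z&\cdots&V_b\widehat Z&T
\end{bmatrix}\succeq0.\tag{FacSDP}
$$

Its semidefinite constraint consists of $b$ copies of the block of Zhou and Deng, bordered by $a$ rows and columns.

### 2.1. Comparison with the classical SDP relaxation

**Theorem 2.4.** *For every $(a,b)$-factorization of $Q_0,\dots,Q_m$, (FacSDP) defines a lossless universal relaxation of order $a+(r+1)b$.*

*Proof.* At $g(x,w)$ take $T=\sum_hV_hxx^TV_h^T$, so that $D_i\bullet T=Q_i[x]$. The large matrix is then $\sum_hu_hu_h^T$, where $u_h$ has $(1,w)$ in its $h$-th block, $V_hx$ in its last block, and zeros elsewhere. So (FacSDP) defines a universal relaxation.

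Now take any solution of (FacSDP) with $t_i+q_i^Tx\le c_i$ for $1\le i\le m$, and let $\varepsilon>0$. Replacing $W$ by $W+\varepsilon I$ preserves the semidefinite constraint and turns $\widehat W$ into a positive definite matrix $\widehat W_\varepsilon$. Put $X=\widehat Z\widehat W_\varepsilon^{-1}\widehat Z^T$. Schur complements give
$$
\begin{bmatrix}1&w^T&x^T\\w&W+\varepsilon I&Z^T\\x&Z&X\end{bmatrix}\succeq0,\qquad T\succeq\sum_hV_hXV_h^T.
$$
The first relation implies $X\succeq xx^T$. The second, with (3), implies $t_i\ge Q_i\bullet X$ for $0\le i\le m$. Hence $(x,X)$ is feasible for (SDP).

The value of (2), plus $\varepsilon\operatorname{trace}S$, is at least the linearization of $F$ at the displayed matrix. Since $F-f$ is a nonnegative quadratic function of $(x,w)$, fact (F) bounds this from below by the linearization of $f$ at $(x,X)$, and so by $v_{\rm SDP}$. Let $\varepsilon\to0$. $\square$

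**Theorem 2.5.** *Let $Q_0,\dots,Q_m\succeq0$, let $P=Q_0-AA^T$ with $A\in\mathbb R^{n\times r}$, and let $\kappa=\lceil(m+1)/2\rceil$. Then*
$$
d_{\rm fix}\le d_{\rm uni}\le\min_{b\ge1}\big\{(r+1)b+\kappa(\lceil n/b\rceil+1)\big\}\le2\sqrt{(r+1)\kappa n}+r+m+3.\tag{4}
$$
*Moreover $d_{\rm uni}\le8\min\{n,\sqrt{rmn}\}$. These bounds are achieved with one semidefinite constraint and linear equations.*

*Proof.* Split $Q_0,\dots,Q_m$ into $\kappa$ pairs, adding a zero matrix if necessary. Apply Lemma 2.3 to each pair with the same $b$. For each $h$, stack the $\kappa$ matrices $V_h$ vertically, and extend each $D_i$ by zeros. This is a factorization with $a=\kappa(\lceil n/b\rceil+1)$, and Theorem 2.4 applies. The choice $b=\lceil\sqrt{\kappa n/(r+1)}\rceil$ gives the last bound in (4), since $2\kappa\le m+2$.

If $rm\le n$, that bound is at most $2\sqrt{2rmn}+5rm\le8\sqrt{rmn}$. Otherwise use the $(n,1)$-factorization $V_1=I$, $D_i=Q_i$, which gives order $n+r+1\le3n$. $\square$

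Matrices $Q_i=0$, and in particular linear constraints, can be left out of the pairing.

### 2.2. Connections to spatial branch and bound

**Remark 1.** Take $S=I$ and $s=0$. Add to (FacSDP) the equations $w=A^Tx$ and $W=A^TZ$, and the cuts $W_{jj}\le(l_j+u_j)w_j-l_ju_j$ of a node $l\le w\le u$. The matrix $X$ in the proof of Theorem 2.4 satisfies
$$A^TXA=[\,w\ \ W\,]\,\widehat W_\varepsilon^{-1}\,[\,w\ \ W\,]^T\preceq W,$$
so $(x,X)$ inherits the cuts. At every node, and with no increase in order, (FacSDP) is therefore as tight as (SDP) with the corresponding cuts. Cuts of this kind are used in [15, 22].

## 3. Lower bounds on the order of lossless relaxations

We first show that, at a suitable point, every conic system has a second-order expansion of the form (3), apart from finitely many fixed squares.

Let $g$ be a polynomial map on $\mathbb R^N$, let $\Omega\subset\mathbb R^N$ be an open ball, and let $\mathcal R\supseteq g(\Omega)$. Say that $\mathcal R$ *certifies* $H\in\mathbb S^N$ if for each $y\in\Omega$ there is an affine function $\phi$, nonnegative on $\mathcal R$, with $\phi(g(\xi))=H[\xi-y]$ for all $\xi$.

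**Lemma 3.1.** *Suppose that $\mathcal R$ is a projection of the solution set of a conic system of order $d$. Then there are integers $e,b\ge0$ with $e+b\le d$, matrices $V_1,\dots,V_b\in\mathbb R^{e\times N}$, and nonzero vectors $\ell_j\in\mathbb R^N$, at most one for each constraint of order two, such that every certified $H$ has the form*
$$
H=\sum_{h=1}^bV_h^TCV_h+\sum_j\gamma_j\ell_j\ell_j^T,\qquad C\succeq0,\quad\gamma_j\ge0.\tag{5}
$$
*If each point of $g(\Omega)$ has a preimage at which all blocks of order at least three have rank at most one, we can also arrange that $\sum_h\operatorname{rank}V_h\le e$.*

*Proof.* Let $\mathcal Z$ be the solution set and $z^\circ$ a point of its relative interior. If $L_j(z^\circ)u=0$, the affine function $u^TL_j(\cdot)u$ is nonnegative on $\mathcal Z$ and vanishes at $z^\circ$, so it vanishes on $\mathcal Z$. Then $L_j(z)u=0$ on $\mathcal Z$, and hence on its affine hull. We restrict $z$ to this hull and compress $L_j$ to the range of $L_j(z^\circ)$. This leaves $\mathcal Z$ unchanged and makes the system strictly feasible. By conic duality [4], every affine function that is nonnegative on $\mathcal Z$ agrees on $\mathcal Z$ with
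$$\gamma_0+\sum_j\widehat C_j\bullet L_j(z)\quad\text{for some }\gamma_0\ge0,\ \widehat C_j\succeq0.\tag{6}$$

A semialgebraic surjection has a semialgebraic section, and a semialgebraic map on a ball is $C^1$ outside a closed subset of smaller dimension [6]. Choose semialgebraically a preimage $z(\xi)\in\mathcal Z$ of $g(\xi)$ for $\xi\in\Omega$. There is $y\in\Omega$ near which every $L_j(z(\xi))$ is $C^1$ and has constant rank $b_j$. After a congruence, $L_j(z(y))=\operatorname{diag}(I_{b_j},0_{e_j})$ with $e_j+b_j\le d_j$. Because the rank is constant, near $y$ we have
$$
L_j(z(\xi))=\begin{bmatrix}E_j&B_j^T\\B_j&B_jE_j^{-1}B_j^T\end{bmatrix},\qquad E_j(y)=I,\quad B_j(y)=0.
$$
Let $\Phi_j:\mathbb R^N\to\mathbb R^{e_j\times b_j}$ be the derivative of $B_j$ at $y$. It does not depend on $H$.

Let $H$ be certified, and apply (6) to its function $\phi$ for this $y$. Evaluation at $z(y)$ forces $\gamma_0=0$ and $\widehat C_j=\operatorname{diag}(0,C_j)$ with $C_j\succeq0$. Now evaluate at $z(y+\varepsilon\xi)$, divide by $\varepsilon^2$ and let $\varepsilon\to0$. This gives
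$$H[\xi]=\sum_jC_j\bullet\Phi_j(\xi)\Phi_j(\xi)^T.$$

Discard the blocks for which $\Phi_j$ is empty or zero. A remaining block with $d_j\le2$ has $e_j=b_j=1$, and contributes a term $\gamma_j(\ell_j^T\xi)^2$. Place the other $\Phi_j(\xi)$ along the diagonal of one $e\times b$ matrix, and let $V_h\xi$ be its $h$-th column. With $C$ the block diagonal matrix of their $C_j$, this is (5).

Under the last hypothesis, choose $z(\xi)$ among the preimages described there. Each retained block then has $b_j=1$, so the $V_h$ have disjoint sets of nonzero rows. $\square$

**Lemma 3.2.** *Let $\Omega$ be any open ball.*

*(i) A lossless relaxation certifies every positive semidefinite matrix $H=P+\sum_{i=1}^m\mu_iQ_i$ with $\mu\ge0$.*

*(ii) A lossless universal relaxation certifies the form $(x,w)\mapsto Q_i[x-Mw]$ for every $M\in\mathbb R^{n\times r}$ and $0\le i\le m$.*

*Proof.* In case (i), put $\psi(x)=H[x-y]$. In case (ii), write $y=(y',y'')$, fix any $\mu\ge0$ and $\varepsilon>0$, and put
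$$\psi(x,w)=G[x-y'-M(w-y'')]+\varepsilon\|w-y''\|^2,\qquad G=Q_0+\sum_{i=1}^m\mu_iQ_i.$$
In both cases $\psi\ge0$. Expand $\psi$, and replace each of $P[x]$, $Q_i[x]$, $xw^T$, $ww^T$ by its coordinate. This defines an affine function $\phi$ with $\phi\circ g=\psi$.

Let $\zeta\in\mathcal R$ have components $\bar x$ and $\bar t$. Choose $q_i=q$ and $c_i=\bar t_i+q^T\bar x$ for $1\le i\le m$, where $q=-\tau u$ for a unit vector $u$. For large $\tau$ the point $\bar x+u$ is strictly feasible, so the data are admissible. As the objective take
$$\psi-\psi(0)-\sum_{i=1}^m\mu_i(Q_i[x]+q^Tx).$$
In case (i) this is $P[x]+p^Tx$ for some $p$. In case (ii) it is a function $F$ as in (1), with $A=GM$ and $S=M^TGM+\varepsilon I$.

In both cases $f(x)+\psi(0)+\sum_i\mu_i(Q_i[x]+q^Tx)\ge0$ for all $x$. By (F), $v_{\rm SDP}\ge-\psi(0)-\mu^Tc$. The point $\zeta$ is feasible for the relaxed problem, with value $\phi(\zeta)-\psi(0)-\mu^Tc$. Since $\mathcal R$ is lossless, $\phi(\zeta)\ge0$. This proves (i).

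In case (ii), $\phi=\phi_0+\sum_{i\ge1}\mu_i\phi_i+\varepsilon\phi'$, where the affine functions $\phi_i$ and $\phi'$ do not depend on $(\mu,\varepsilon)$, and $\phi_i\circ g=Q_i[x-y'-M(w-y'')]$. As $\mu\ge0$ and $\varepsilon>0$ are arbitrary, every $\phi_i$ is nonnegative on $\mathcal R$. $\square$

For $k>0$, define
$$\beta(k)=\sqrt{\frac{2kn}{1+2k/n}},\qquad\text{so that}\qquad\beta(k)\ge\min\{\sqrt{kn},\,n/\sqrt2\}.$$

**Lemma 3.3.** *A generic tuple $(H_0,\dots,H_m)$ has the following property. Suppose that $H_i=\sum_{h=1}^bV_h^TC_iV_h$ for all $i$, with $a,b\ge1$, $V_h\in\mathbb R^{a\times n}$ and $C_i\in\mathbb S^a$. Then $a+kb\ge\beta(k(m+1))$ for every $k\ge1$. If $m\ge n-1$, then $a+b\ge n+1$.*

*Proof.* Only finitely many pairs $(a,b)$ violate
$$nab+(m+1)\frac{a(a+1)}2\ge(m+1)\frac{n(n+1)}2.\tag{7}$$
For each such pair, the representable tuples form the image of a polynomial map from a space of smaller dimension than $(\mathbb S^n)^{m+1}$. They therefore lie in the zero set of a nonzero polynomial. So (7) holds for every representation of a generic tuple.

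Put $d=a+kb$. Then $ab\le d^2/(4k)$ and $a(a+1)\le d^2$, and (7) gives
$$d^2\Big(\frac n{4k}+\frac{m+1}2\Big)\ge\frac{(m+1)n^2}2.$$
This is the first claim.

If $a+b\le n$, then (7) gives $(m+1)(n-a)(n+a+1)\le2na(n-a)$, with $n-a\ge1$. Hence $m+1\le2na/(n+a+1)<n$, which proves the second claim. $\square$

### 3.1. Universal relaxations

The next theorem says that (FacSDP), with a best factorization, has the least order among all lossless universal relaxations.

**Theorem 3.4.** *If $Q_0,\dots,Q_m\succeq0$ are not all zero, then*
$$d_{\rm uni}=\min\{a+(r+1)b:\ Q_0,\dots,Q_m\text{ have an }(a,b)\text{-factorization}\}.$$

*Proof.* Theorem 2.4 gives "$\le$". For the converse, apply Lemma 3.1 with $N=n+r$ to a lossless universal relaxation of order $d$. Let $\Phi(x,w)$ be the $e\times b$ matrix whose $h$-th column is $V_h$ applied to $(x,w)$. For $\alpha\in\mathbb R^e$, write
$$\Phi(x,w)^T\alpha=J(\alpha)x+K(\alpha)w,$$
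where $J(\alpha)\in\mathbb R^{b\times n}$ and $K(\alpha)\in\mathbb R^{b\times r}$ are linear in $\alpha$. For $M\in\mathbb R^{n\times r}$, define the linear map
$$\rho_M:\mathbb R^e\to\mathbb R^{b\times r},\qquad\rho_M(\alpha)=J(\alpha)M+K(\alpha).$$

Choose $M$ such that the rank of $\rho_M$ is as large as possible and no $\ell_j$ is orthogonal to $\mathcal N=\{(Mw,w):w\in\mathbb R^r\}$. Each of these finitely many conditions holds on an open dense set, so such an $M$ exists. Put
$$\mathcal A=\ker\rho_M,\qquad\mathcal B=\sum_{\alpha\in\mathcal A}\operatorname{range}J(\alpha)\subseteq\mathbb R^b,\qquad a=\dim\mathcal A,\qquad b'=\dim\mathcal B.$$

*Step 1: $d\ge a+(r+1)b'$.* We use the maximal rank argument of Flanders [10]. For $\alpha\in\mathcal A$ and $\Delta\in\mathbb R^{n\times r}$, we have $\rho_{M+\varepsilon\Delta}(\alpha)=\varepsilon J(\alpha)\Delta$. Suppose that $J(\alpha)\Delta$ is not in the range of $\rho_M$. Choose $\alpha_1,\dots,\alpha_k$ whose images form a basis of that range. For small $\varepsilon\ne0$, the images of $\alpha_1,\dots,\alpha_k,\alpha/\varepsilon$ under $\rho_{M+\varepsilon\Delta}$ are linearly independent. This contradicts the choice of $M$.

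So the range of $\rho_M$ contains all the matrices $J(\alpha)\Delta$. These span the space of $b\times r$ matrices with columns in $\mathcal B$, which has dimension $rb'$. Therefore $e\ge a+rb'$, and $d\ge e+b\ge a+(r+1)b'$.

*Step 2: there is an $(a,b')$-factorization.* Fix $i$. By Lemma 3.2(ii), the form $Q_i[x-Mw]$ has a representation (5). Writing its matrix $C$ as $\sum_k\alpha_k\alpha_k^T$, we obtain
$$Q_i[x-Mw]=\sum_k\|J(\alpha_k)x+K(\alpha_k)w\|^2+\sum_j\gamma_j\big(\ell_j^T(x,w)\big)^2.$$
The left side vanishes on $\mathcal N$, so every term on the right does too. Hence all $\gamma_j=0$ and all $\alpha_k\in\mathcal A$. Setting $w=0$ gives $Q_i[x]=\sum_k\|J(\alpha_k)x\|^2$, where $J(\alpha_k)x\in\mathcal B$.

Let the columns of $U$ and $R$ be orthonormal bases of $\mathcal A$ and $\mathcal B$. The $a\times b'$ matrix $\Phi'(x)=U^T\Phi(x,0)R$ does not depend on $i$. With $D_i=U^TCU\succeq0$,
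$$D_i\bullet\Phi'(x)\Phi'(x)^T=\sum_k\|R^TJ(\alpha_k)x\|^2=Q_i[x].$$
The columns of $\Phi'$ thus give a factorization (3). Since some $Q_i\ne0$, we have $a,b'\ge1$. $\square$

**Corollary 3.5.** *For generic positive definite $Q_0,\dots,Q_m$ and every $1\le r\le n$,*
$$\beta\big((r+1)(m+1)\big)\le d_{\rm uni}\le2\sqrt{(r+1)\lceil(m+1)/2\rceil\,n}+r+m+3,$$
*and $d_{\rm uni}=\Theta(\min\{n,\sqrt{rmn}\})$ with absolute constants. If $rm=o(n)$, and $m$ is odd or $m\to\infty$, then*
$$d_{\rm uni}=(1+o(1))\sqrt{2(r+1)(m+1)n}.$$

*Proof.* The lower bound follows from Theorem 3.4 and Lemma 3.3 with $k=r+1$. The upper bounds are in Theorem 2.5. If $rm=o(n)$, the denominator in $\beta$ tends to $1$, and $r+m+3=o(\sqrt{rmn})$. $\square$

### 3.2. Relaxations for a fixed objective matrix

Now the relaxation may depend on $P$. Put
$$H(\lambda)=\lambda_0P+\sum_{i=1}^m\lambda_iQ_i,\qquad\delta(\lambda)=\det H(\lambda).$$
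When $\delta$ is irreducible, the squares in (5), which come from the SOCP constraints, can be removed.

**Proposition 3.6.** *Let $n\ge2$, $Q_i\succeq0$ and $Q_1+\dots+Q_m\succ0$. Let $P$ have a negative eigenvalue, and suppose that $\delta$ is irreducible over $\mathbb R$. For a lossless relaxation of order $d$, let $e,b,V_h$ be as in Lemma 3.1. Then $P,Q_1,\dots,Q_m$ all lie in the range of*
$$\Psi:\mathbb S^e\to\mathbb S^n,\qquad\Psi(C)=\sum_{h=1}^bV_h^TCV_h.$$
*Consequently $d\ge2\sqrt n$. If the relaxation satisfies the rank-one hypothesis of Lemma 3.1, then $d\ge n+1$.*

*Proof.* For $\mu\in\mathbb R^m$ with positive entries, $H(0,\mu)\succ0$. Since $P$ has a negative eigenvalue, there is $\tau(\mu)>0$ such that $H(\tau(\mu),\mu)$ is positive semidefinite and singular. In particular, $\delta$ has positive degree in $\lambda_0$.

Suppose that the subspace $\{\lambda:H(\lambda)\in\operatorname{range}\Psi\}$ is proper. Let $\sigma$ be a nonzero linear form vanishing on it, and put
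$$\pi(\lambda)=\sigma(\lambda)\prod_j\ell_j^T\operatorname{adj}(H(\lambda))\,\ell_j.$$
Each factor is a nonzero polynomial, because $\operatorname{adj}H(0,\mu)\succ0$. Each has degree less than $n=\deg\delta$. As $\delta$ is irreducible, it does not divide $\pi$. By Gauss's lemma, $\delta$ and $\pi$ are coprime in $\mathbb R(\lambda_1,\dots,\lambda_m)[\lambda_0]$. Hence some polynomial combination of $\delta$ and $\pi$ is a nonzero polynomial in $\lambda_1,\dots,\lambda_m$ alone.

Choose a positive $\mu$ at which that polynomial does not vanish, and let $\lambda=(\tau(\mu),\mu)$. Then $\delta(\lambda)=0$ and $\pi(\lambda)\ne0$. By Lemma 3.2(i) and scaling, $H(\lambda)$ has a representation (5). The vector $z_j=\operatorname{adj}(H(\lambda))\ell_j$ satisfies $H(\lambda)z_j=0$ and $\ell_j^Tz_j\ne0$. So
$$0=H(\lambda)[z_j]\ge\gamma_j(\ell_j^Tz_j)^2,$$
and every $\gamma_j$ is zero. Thus $H(\lambda)\in\operatorname{range}\Psi$ and $\sigma(\lambda)=0$. This contradicts $\pi(\lambda)\ne0$ and proves the first assertion.

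The range of $\Psi$ now contains a nonsingular matrix, so $n\le\sum_h\operatorname{rank}V_h\le eb\le d^2/4$. Under the rank-one hypothesis we get $n\le e$, and $b\ge1$ gives $d\ge n+1$. $\square$

Relaxations whose semidefinite constraints have the form $W\succeq ww^T$, with equality at the points $g(x)$, satisfy the rank-one hypothesis. This includes those of [7, 22]. For the data of Proposition 3.6, no relaxation of that form is lossless below order $n+1$. In (FacSDP), by contrast, the block has rank $b$ at the lifted points used in Theorem 2.4.

**Theorem 3.7.** *Let $n,m\ge2$. For generic $(P,Q_1,\dots,Q_m)$ such that each $Q_i\succ0$ and $P$ has $r\ge1$ negative eigenvalues,*
$$\beta(m+1)\le d_{\rm fix}\le\min\big\{n+1,\ \sqrt{2(r+1)(m+2)n}+r+m+3\big\}.$$
*In particular, $d_{\rm fix}=\Theta(\min\{n,\sqrt{mn}\})$ with constants depending only on $r$. If $m\ge n-1$, then $d_{\rm fix}=n+1$.*

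*Proof.* Let $\mathbf 1$ be the all-ones vector, and consider
$$P=-\mathbf 1\mathbf 1^T,\qquad Q_1=I,\qquad Q_2=\operatorname{diag}(1,\dots,n),\qquad Q_i=0\quad(i\ge3).\tag{8}$$
Here
$$\delta=\prod_{j=1}^n(\lambda_1+j\lambda_2)-\lambda_0\sum_{k=1}^n\prod_{j\ne k}(\lambda_1+j\lambda_2).$$
This polynomial has degree one in $\lambda_0$. Its two coefficients are coprime, since $\lambda_1+k\lambda_2$ divides every term of the sum except the $k$-th. So it is irreducible over $\mathbb C$.

The reducible complex forms of degree $n$, together with zero, form a Zariski closed set: projectively, this is a finite union of images of products of projective spaces. Hence $\delta$ is irreducible for generic data.

Proposition 3.6 and Lemma 3.3, with $a=e$ and $k=1$, now give the lower bounds. The upper bounds come from (SDP) and Theorem 2.5. $\square$

**Remark 2.** These lower bounds persist for a fixed feasible region with only the linear objective varying, at the cost of $m$ more variables. Consider minimizing $P[x]+p^Tx+\mu^Tc$ over $\{(x,c):Q_i[x]\le c_i\le1\}$. Suppose that a projected conic system in $(x,t_0,c)$ contains $(x,P[x],c)$ for all feasible $(x,c)$, and that its bound is at least $v_{\rm SDP}$ for all $(p,\mu)$. It contains $g(x)$ for $x$ in a ball around $0$. Taking $p=-2Hy$ shows that it certifies every $H$ of Lemma 3.2(i). The proofs above use nothing else, so they also cover such formulations when they are stronger than (SDP).

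**Remark 3.** The same argument applies to $\mathcal E=\{(x,t):Q_i[x]\le t_i,\ 0\le i\le m\}$, for $n\ge2$ and generic $Q_i\succ0$. This set certifies each $Q_i$. By Lemmas 3.1 and 3.3, a single linear matrix inequality projecting onto $\mathcal E$ has size at least $\beta(m+1)$. Conversely, (FacSDP) without $w,Z,W$ and with $t_i\ge D_i\bullet T$ describes $\mathcal E$ with total size at most $2\sqrt{\kappa n}+2m+4$. For odd $m=o(n)$, the semidefinite extension complexity of $\mathcal E$ is therefore $(1+o(1))\sqrt{2(m+1)n}$. Counting the dimension of the extreme points as in [14] yields only $2\sqrt n$.

## 4. Applications to two classes of problems

### 4.1. Trust-region problems with linear inequalities

**Proposition 4.1.** *Suppose that at most two of $Q_0,\dots,Q_m\succeq0$ are nonzero, and that their sum is positive definite. Then*
$$\nu\le d_{\rm uni}\le\nu+1,\qquad\text{where}\quad\nu=\min_{b\ge1}\{(r+1)b+\lceil n/b\rceil\}.$$

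*Proof.* Comparing ranks in the sum of the equations (3) gives $ab\ge n$ for every factorization. Apply Theorem 3.4 and Lemma 2.3. $\square$

For a ball with any number of linear inequalities, this determines $d_{\rm uni}$ to within one, for every $Q_0\succeq0$. For a fixed $P$, however, $d_{\rm fix}=0$, because $P$ and $I$ are simultaneously diagonalizable [21]. So the hypothesis $m\ge2$ in Theorem 3.7 is needed.

### 4.2. Celis–Dennis–Tapia problems

These problems minimize a quadratic function over an intersection of ellipsoids.

**Example 1.** Take the data (8) with $m=2$. There are two ellipsoids, $r=1$, and we may take $Q_0=0$. Propositions 3.6 and 4.1 give
$$2\sqrt n\le d_{\rm fix}\le\min_{b\ge1}\{2b+\lceil n/b\rceil+1\}.$$
For $n=5000$, this reads $142\le d_{\rm fix}\le201$. A lossless relaxation of the form used in [7, 22] needs order $5001$.

Table 1 evaluates the bounds for generic data. Its entries come from the formulas above, not from numerical experiments.

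**Table 1.** Orders of lossless relaxations for generic data

| $(n,m,r)$ | Lower bound on $d_{\rm fix}$ | Lower bound on $d_{\rm uni}$ | (FacSDP) | (SDP) |
|---|---|---|---|---|
| $(200,3,3)$ | 40 | 75 | 82 | 201 |
| $(10^4,3,1)$ | 283 | 400 | 402 | 10001 |
| $(10^4,3,7)$ | 283 | 798 | 802 | 10001 |
| $(10^4,15,7)$ | 565 | 1580 | 1608 | 10001 |

## 5. Conclusion

When $rm$ is small compared with $n$, the classical SDP bound can be obtained from one semidefinite constraint of order $O(\sqrt{rmn})$. For generic data with at least two quadratic constraints, the order cannot be made independent of $n$, and its growth rate is $\min\{n,\sqrt{mn}\}$ for each fixed $r$. Among universal relaxations, the construction with a best factorization is exactly optimal.

Two questions remain open: the dependence of $d_{\rm fix}$ on a growing $r$, and the sharp constant for $d_{\rm uni}$ when $m$ is even and fixed. The results concern the order of the semidefinite constraints. They make no claim about running time, and the construction gives no reduction when $rm$ is large compared with $n$.
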